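\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hw}{\mathcal{H}_{2,\omega}}

\begin{document}

\begin{frontmatter}

\title{Globally Minimax-optimal Model Order Reduction of Single-input Systems with Energy Outputs in Finite Frequency Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual frequency-limited reduction methods for linear quadratic output systems guarantee neither stability nor global optimality. This paper obtains both for stable single-input systems whose output is an energy, that is, a positive definite quadratic form that does not increase along free motions. The criterion is the largest energy norm of the state error over the frequencies of interest. Its optimal value is also the least worst-case error in the root-mean-square output over a class of band-limited random inputs.

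The main tool is an averaging theorem. It merges any reduced models of order $k$, stable or not, into one stable model of order $k$ whose squared error at every frequency is at most a weighted mean of theirs. Consequently, imposing stability does not increase the optimal error, a semidefinite relaxation of the problem is exact, and every stable model that satisfies the first-order conditions is globally optimal. The optimal error on a frequency interval is computable in polynomial time. Under strict dissipation, the optimal model on a band exists, is unique, and inherits the decay rate of the energy. The energy hypothesis cannot be dropped. Without it, approximating the optimal stable error for a system of order $n$ within a factor $2^{n^c}$ is NP-hard for every fixed $c$. The same hardness holds for frequency-limited $\mathcal{H}_2$-optimal reduction with several general outputs.
\end{abstract}

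\begin{keyword}
dissipative system\sep frequency-limited\sep global optimum\sep model order reduction\sep quadratic output\sep stability
\end{keyword}

\end{frontmatter}

\section{Introduction}
A linear quadratic output (LQO) system combines a linear state equation with an output that is quadratic in the state. In mechanical and electromagnetic models, this output is often the stored energy. Reduction methods for LQO systems generally treat an energy like any other quadratic form. We show that it has a special property, which allows a frequency-limited reduction problem to be solved globally.

The systems studied here have the form
\begin{align}
G:\quad \dot{x}(t)=Ax(t)+Bu(t),\qquad y(t)=x(t)^TMx(t),\label{sys}
\end{align}
where $A\in\R^{n\times n}$ is Hurwitz, $B\in\R^{n\times1}$, and $M=M^T\succ0$. We write $\|v\|_M^2=v^*Mv$. The output is called an \emph{energy} if
\begin{align}
A^TM+MA\preceq0.\label{energy}
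\end{align}
The total energy of a damped structure or of an RLC network has this property. The state and the output are described by the transfer functions
\begin{align}
h(s)=(sI-A)^{-1}B,\qquad G_2(s_1,s_2)=h(s_1)^*Mh(s_2).\nonumber
\end{align}

Model order reduction (MOR) replaces $G$ by a reduced-order model (ROM) of order $k$, with $1\le k<n$:
\begin{align}
G_k:\quad \dot{x}_k(t)=A_kx_k(t)+B_ku(t),\qquad y_k(t)=x_k(t)^TM_kx_k(t).\label{rom}
\end{align}
The state is approximated by $V_kx_k$, and $M_k=V_k^TMV_k$. We allow all real triples $(A_k,B_k,V_k)$, so Petrov--Galerkin projections are included. The state error is
\begin{align}
e(s)=h(s)-h_k(s),\qquad h_k(s)=V_k(sI-A_k)^{-1}B_k.\nonumber
\end{align}

Balanced truncation for LQO systems is developed in \cite{vanbeeumen,benner}, and $\mathcal{H}_2$-optimal MOR in \cite{reiter}. When only some frequencies matter, one can restrict the Gramians \cite{gawronski,song} or the $\mathcal{H}_2$ norm \cite{petersson} to a band. Zulfiqar, Song, Xiao, Uddin, and Sreeram \cite{source} take the second route for LQO systems. They derive necessary conditions for a local optimum in a frequency-limited norm $\Hw$, and they give an iteration that meets these conditions approximately. Stability of the ROM is an assumption in their analysis.

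Three basic questions remain. Does the stability requirement cost accuracy on the band? Does an optimal ROM exist? Can a global optimum be computed and recognized? We answer them for (\ref{sys})--(\ref{energy}) and the minimax problem
\begin{align}
\gamma_k=\inf_{A_k\ \mathrm{Hurwitz},\,B_k,\,V_k}\ \max_{\nu\in\Omega}\frac{\|e(j\nu)\|_M}{w(\nu)},\label{problem}
\end{align}
where $\Omega$ is a compact frequency set and $w>0$ is a tolerance profile. Uniform state errors are also the target of frequency-domain reduced basis methods, which rely on greedy searches \cite{belik}. Problems of this kind are difficult in general. Best complex rational approximations need not be unique \cite{gutknecht}, and scalar $\mathcal{H}_\infty$-optimal MOR is NP-hard \cite{ghane}.

The paper makes five contributions. First, under (\ref{energy}), any family of ROMs can be averaged into one stable ROM without increasing the order (Theorem \ref{thm:avg}). Stability therefore costs no accuracy, and Proposition \ref{prop:converse} shows that this property characterizes energy outputs. Second, (\ref{problem}) has an exact convex formulation at each error level, together with a dual formula for $\gamma_k$ (Theorem \ref{thm:global}). Third, the first-order conditions at a stable ROM are sufficient for global optimality (Theorem \ref{thm:kkt}). Fourth, if (\ref{energy}) is strict, the optimum on a band exists and is unique (Theorem \ref{thm:unique}). Fifth, on an interval, $\gamma_k$ is computable in polynomial time under (\ref{energy}), and is NP-hard to approximate within an exponential factor without it (Theorem \ref{thm:complexity}).

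The global optimality results concern (\ref{problem}), not the $\Hw$ norm. For that norm we bound the cost of stability under (\ref{energy}), and we prove that the general problem posed in \cite{source} is NP-hard to approximate.

\section{Literature Review}
We recall the frequency-limited theory that motivates this work and the convex relaxations that are closest to our method.

\subsection{Frequency-limited $\mathcal{H}_2$-optimal MOR \cite{source}}
For the system (\ref{sys}) and a symmetric band $\Omega$, the norm introduced in \cite{source} is given by
\begin{align}
\|G\|_{\Hw}^2&=\frac{1}{4\pi^2}\int_\Omega\int_\Omega|G_2(j\nu_1,j\nu_2)|^2d\nu_1d\nu_2=\tr(MP_\omega MP_\omega),\nonumber\\
P_\omega&=\frac{1}{2\pi}\int_\Omega h(j\nu)h(j\nu)^*d\nu.\nonumber
\end{align}
Several outputs are allowed there, and a linear output $Cx$ adds $\tr(CP_\omega C^T)$ to the squared norm. The optimality conditions lead to $V_k=P_{12,\omega}P_{k,\omega}^{-1}$, where $P_{12,\omega}$ and $P_{k,\omega}$ are the mixed and reduced Gramians. This $V_k$ gives the least-squares fit of the full state by the reduced state on $\Omega$. The associated iteration leaves a residual in the condition for $A_k$, and its convergence is not guaranteed.

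\subsection{Convex Relaxations of Minimax Approximation}
Sou, Megretski, and Daniel \cite{sou} relax minimax MOR by optimizing over the squared modulus of the denominator. They recover stable poles by spectral factorization and then refit the numerator. The relaxed value is a lower bound, which the recovered model need not attain.

Ruttan \cite{ruttan} gives a sufficient condition for a complex rational approximation to be globally best. Zhang et al.\ \cite{zhangdual} relate it to strong duality for a weighted, linearized least-squares problem; see also \cite{zhangopt,zhangmatrix}. For general functions there can be a duality gap. The dual problem used below is of this known type. The new point is that its gap is always zero under (\ref{energy}).

Reflecting unstable poles across the imaginary axis is a standard step in vector fitting \cite{gustavsen}, where it carries no guarantee of accuracy. Our proofs use a row version of von Neumann's inequality \cite{neumann}. The displacement of poles in Section \ref{sec:unique} follows the idea of Fej\'er's argument on the zeros of extremal polynomials \cite{fejer}.

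\section{Main Work}
We first define the error measures and relate them to the output. We then prove the averaging theorem and derive its consequences. Condition (\ref{energy}) is assumed in Sections \ref{sec:avg}--\ref{sec:alg}.

\subsection{Error Measures}
Throughout, $\Omega\subset\R$ is nonempty, compact, and symmetric about zero, and $w$ is continuous, even, and positive on $\Omega$. We call $\Omega$ a \emph{band} if it is a finite union of intervals of positive length.

\begin{definition}
A \emph{pair} $(q,p)$ consists of a real polynomial $q$ of degree at most $k$ and a polynomial $p$ of degree at most $k-1$ with coefficients in $\R^n$. Its \emph{residual} is $\rho=qh-p$. A \emph{model} is a pair in which $q$ is monic of degree $k$ and has no zero on $j\Omega$. A model is \emph{stable} if $q$ is Hurwitz. For a model, put $h_k=p/q$, $e=\rho/q$, and
\begin{align}
E_\infty=\max_{\nu\in\Omega}\frac{\|e(j\nu)\|_M}{w(\nu)},\qquad E_2=\Big(\frac{1}{2\pi}\int_\Omega\|e(j\nu)\|_M^2d\nu\Big)^{1/2}.\nonumber
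\end{align}
\end{definition}

Every triple $(A_k,B_k,V_k)$ without poles on $j\Omega$ gives a model with $q(s)=\det(sI-A_k)$. Conversely, every model has a companion realization of order $k$. Hence $\gamma_k$ is the infimum of $E_\infty$ over stable models. For $\deg q\le k$ we will often use the division formula
\begin{align}
q(s)h(s)=q(A)h(s)+T_q(s),\label{division}
\end{align}
where $T_q(s)=(q(s)I-q(A))(sI-A)^{-1}B$ is a polynomial of degree at most $k-1$.

Substituting $h_k=h-e$ in the reduced quadratic transfer function and using the Cauchy--Schwarz inequality gives
\begin{align}
\|G-G_k\|_{\Hw}\le E_2\Big(2\sqrt{\tr(MP_\omega)}+E_2\Big).\nonumber
\end{align}

The number $\gamma_k$ also has an exact meaning in terms of inputs and outputs. Let $\tilde u$ be a real stationary process with $\mathbb{E}[\tilde u(t)\tilde u(0)]=\int_\Omega e^{j\nu t}d\mu(\nu)$ and $\int w^2d\mu\le1$. Let $\Theta$ be an orthogonal projection in the space of real square-integrable random variables. Denote by $\mathcal{U}$ the class of all inputs $u(t)=\Theta\tilde u(t)$. It contains the stationary loads themselves and their conditional means given any observations. For a ROM (\ref{rom}) with $A_k$ Hurwitz and arbitrary $M_k\succeq0$, define the worst-case root-mean-square error
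\begin{align}
R(G_k)=\sup_{u\in\mathcal{U},\,t\in\R}\Big|\sqrt{\mathbb{E}\,y(t)}-\sqrt{\mathbb{E}\,y_k(t)}\Big|,\nonumber
\end{align}
where both systems are driven from $t=-\infty$.

\begin{proposition}\label{prop:rms}
Every stable model, with $M_k=V_k^TMV_k$, satisfies $R(G_k)\le E_\infty$. Moreover, $\inf R(G_k)=\gamma_k$, where the infimum is over all ROMs with $A_k$ Hurwitz and $M_k\succeq0$.
\end{proposition}
\begin{proof}
Let $\tilde x$ and $\tilde x_k$ be the responses to $\tilde u$. Then $x=\Theta\tilde x$ and $x_k=\Theta\tilde x_k$, with $\Theta$ applied componentwise. By the triangle inequality and the contractivity of $\Theta$,
\begin{align}
\Big|\sqrt{\mathbb{E}\,y}-\sqrt{\mathbb{E}\,y_k}\Big|^2\le\mathbb{E}\|\tilde x-V_k\tilde x_k\|_M^2=\int\|e(j\nu)\|_M^2d\mu\le E_\infty^2.\nonumber
\end{align}
For the lower bound, fix a Hurwitz $A_k$ and any $B_k$. The integral above is convex in $V_k$ and linear in $\mu$. The minimax theorem \cite{sion} therefore gives a measure $\mu$ with $\int w^2d\mu=1$ and
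\begin{align}
\min_{V_k}\int\|e(j\nu)\|_M^2d\mu=\inf_{V_k}E_\infty^2\ge\gamma_k^2.\nonumber
\end{align}
The integrand is even, so we may take $\mu$ symmetric. Choose $\tilde u$ with this spectral measure, and let $\Theta$ project onto the orthogonal complement of the components of $\tilde x_k(0)$. Then $x_k(0)=0$, so $y_k(0)=0$. On the other hand, $\mathbb{E}\,y(0)=\min_{V_k}\mathbb{E}\|\tilde x(0)-V_k\tilde x_k(0)\|_M^2\ge\gamma_k^2$.
\end{proof}

\subsection{Averaging of Reduced Models}\label{sec:avg}
The mean of two transfer functions of order $k$ usually has order $2k$. We avoid this growth by averaging residuals with coefficients that are functions of $A$. These coefficients are controlled by the following form of von Neumann's inequality. We include a proof because the strict version is needed later.

\begin{lemma}\label{lem:row}
Let $\beta_1,\dots,\beta_r$ be proper rational functions with no poles in $\re s\le0$, such that $\sum_i|\beta_i(j\nu)|^2=1$ for all real $\nu$. Under (\ref{energy}),
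\begin{align}
\Big\|\sum_i\beta_i(A)v_i\Big\|_M^2\le\kappa\sum_i\|v_i\|_M^2\qquad(v_i\in\mathbb{C}^n)\label{row}
\end{align}
holds with $\kappa=1$. If $A^TM+MA\prec0$ and some $\beta_i$ is nonconstant, it holds with some $\kappa<1$.
\end{lemma}
\begin{proof}
Choose coordinates in which $M=I$, and put
\begin{align}
\Phi(\nu)&=\frac{1}{2\pi}\big[(j\nu I-A)^{-1}+(j\nu I-A)^{-*}\big]\nonumber\\
&=\frac{1}{2\pi}(j\nu I-A)^{-1}(-A-A^T)(j\nu I-A)^{-*}\succeq0.\nonumber
\end{align}
The function $(sI-A)^{-1}+(-sI-A^T)^{-1}$ is $O(|s|^{-2})$ at infinity, and its second term is analytic in $\re s\le0$. Closing the contour to the left gives
\begin{align}
\int_\R\Phi(\nu)\,d\nu=I,\qquad\int_\R\beta_i(j\nu)\Phi(\nu)\,d\nu=\beta_i(A).\nonumber
\end{align}
Let $v=\sum_i\beta_i(A)v_i$. Expanding the right-hand side below shows that
\begin{align}
\sum_i\|v_i\|^2-\|v\|^2=\sum_i\int_\R\big(v_i-\overline{\beta_i(j\nu)}\,v\big)^*\Phi(\nu)\big(v_i-\overline{\beta_i(j\nu)}\,v\big)d\nu\ge0.\nonumber
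\end{align}
In the strict case $\Phi\succ0$, so equality forces $v_i=\overline{\beta_i(j\nu)}\,v$ for all $i$ and $\nu$. If some $\beta_i$ is nonconstant, this gives $v=0$, and then every $v_i=0$. Compactness of the unit sphere yields $\kappa<1$.
\end{proof}

\begin{theorem}\label{thm:avg}
Assume (\ref{energy}). Let $(q_i,p_i)$, $i=1,\dots,r$, be pairs with residuals $\rho_i$. Suppose that some $q_i$ has degree $k$ and that the $q_i$ have no common zero on the imaginary axis. Let $d$ be the real Hurwitz polynomial of degree $k$, with positive leading coefficient, for which
\begin{align}
d(s)d(-s)=\sum_iq_i(s)q_i(-s),\label{factor}
\end{align}
and define
\begin{align}
p(s)=T_d(s)+d(-A)^{-1}\sum_iq_i(-A)\big(p_i(s)-T_{q_i}(s)\big).\label{numerator}
\end{align}
After division by the leading coefficient of $d$, the pair $(d,p)$ is a stable model. Its error satisfies
\begin{align}
\|e(j\nu)\|_M^2\le\kappa\,\frac{\sum_i\|\rho_i(j\nu)\|_M^2}{\sum_i|q_i(j\nu)|^2}\qquad\text{for every }\nu\in\R,\label{avg}
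\end{align}
with $\kappa=1$. If $A^TM+MA\prec0$ and two of the $q_i$ are linearly independent, then (\ref{avg}) holds with some $\kappa<1$.
\end{theorem}
\begin{proof}
On the imaginary axis, the right-hand side of (\ref{factor}) equals $\sum_i|q_i(j\nu)|^2$. This is a positive even polynomial of degree $2k$, so the spectral factor $d$ exists. The functions
\begin{align}
\beta_i(s)=\frac{q_i(-s)}{d(-s)}\nonumber
\end{align}
satisfy the hypotheses of Lemma \ref{lem:row}. In particular, $d(-A)$ is invertible, and $p$ is a real polynomial of degree at most $k-1$.

Equation (\ref{factor}) gives $\sum_i\beta_i(A)q_i(A)=d(A)$. Using (\ref{division}) twice, we obtain
\begin{align}
dh-p&=d(A)h-\sum_i\beta_i(A)(p_i-T_{q_i})\nonumber\\
&=\sum_i\beta_i(A)\big(q_i(A)h+T_{q_i}-p_i\big)=\sum_i\beta_i(A)\rho_i.\label{resid}
\end{align}
Apply (\ref{row}) with $v_i=\rho_i(j\nu)$ and divide by $|d(j\nu)|^2$. This proves (\ref{avg}). If all $\beta_i$ are constant, then all $q_i$ are multiples of $d$, which proves the last assertion.
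\end{proof}

When the pairs are models with errors $e_i$, the quotient in (\ref{avg}) is the mean of the numbers $\|e_i(j\nu)\|_M^2$ with weights $|q_i(j\nu)|^2$. The construction does not involve $M$. The same model therefore satisfies (\ref{avg}) with $\kappa=1$ for every energy of the system.

\subsection{Stability}
\begin{corollary}\label{cor:stable}
Assume (\ref{energy}).
\begin{enumerate}
\item[(i)] Given a model with no imaginary poles, reflect its unstable poles across the imaginary axis. The numerator can then be chosen so that $\|e(j\nu)\|_M$ does not increase at any $\nu\in\R$.
\item[(ii)] For both $E_\infty$ and $E_2$, the infimum over stable models equals the infimum over all models.
\item[(iii)] Let $\Omega$ be a band. Suppose that a ROM (\ref{rom}), with arbitrary symmetric $M_k$ and no poles on $j\Omega$, has $\Hw$ error $\delta$. Then the infimum of the $\Hw$ error over stable ROMs of order $k$ is at most $(2\delta\|G\|_{\Hw})^{1/2}$.
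\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem \ref{thm:avg} with $r=1$.

For (ii), average a given model $(q,p)$ with the pair $(\eta(s+1)^k,0)$, where $\eta>0$. On $j\Omega$ we have $|d|\ge|q|$, and $|q|$ is bounded away from zero. By (\ref{resid}), the new error is
\begin{align}
e'=\frac{q}{d}\,\beta_1(A)e+O(\eta)\label{perturb}
\end{align}
uniformly on $j\Omega$, and $\beta_1(A)$ is a contraction. Let $\eta\to0$.

For (iii), take $M=I$, and fix $A_k$ and $B_k$. Put $z=(sI-A_k)^{-1}B_k$. Choose $V_k$ by least squares, so that $\int_\Omega ez^*d\nu=0$, and let $S=\frac{1}{2\pi}\int_\Omega ee^*d\nu$. This choice minimizes $S$ in the semidefinite order, so $0\preceq S\preceq P_\omega$. It also makes $h_k(s_1)^*h_k(s_2)$ the orthogonal projection of $G_2$ onto the kernels $z(s_1)^*M_kz(s_2)$. The least squared $\Hw$ error for these $A_k$ and $B_k$ is thus
\begin{align}
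\tr P_\omega^2-\tr(P_\omega-S)^2=2\tr(P_\omega S)-\tr S^2.\nonumber
\end{align}
This number lies between $\|S\|_F^2$ and $2\|P_\omega\|_F\|S\|_F$. For the given ROM, the lower bound shows that $\|S\|_F\le\delta$. Stabilize its least-squares model as in (\ref{perturb}) and refit $V_k$. The new matrix $S'$ satisfies $\|S'\|_F\le\delta+O(\eta)$. The upper bound and the identity $\|P_\omega\|_F=\|G\|_{\Hw}$ finish the proof.
\end{proof}

\subsection{The Global Optimum}
Collect the coefficients of a pair in a vector $\xi\in\R^{k+1+nk}$. Define real symmetric matrices $H_\gamma(\nu)$ by
\begin{align}
\xi^TH_\gamma(\nu)\xi=\gamma^2w(\nu)^2|q(j\nu)|^2-\|\rho(j\nu)\|_M^2.\nonumber
\end{align}
A model has $E_\infty<\gamma$ exactly when $X=\xi\xi^T$ satisfies
\begin{align}
X\succeq0,\qquad\tr\big(XH_\gamma(\nu)\big)>0\quad\text{for all }\nu\in\Omega.\label{lmi}
\end{align}
These constraints are convex in $X$. They omit both the rank-one condition and stability. The next theorem shows that neither omission changes the answer.

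\begin{theorem}\label{thm:global}
Assume (\ref{energy}). For every $\gamma>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] Some stable model has $E_\infty<\gamma$.
\item[(b)] Some model, stable or not, has $E_\infty<\gamma$.
\item[(c)] The system (\ref{lmi}) has a solution.
\item[(d)] For every probability measure $\mu$ on $\Omega$, some pair satisfies
\begin{align}
\int\|\rho(j\nu)\|_M^2d\mu<\gamma^2\int w(\nu)^2|q(j\nu)|^2d\mu.\nonumber
\end{align}
\end{enumerate}
Consequently,
\begin{align}
\gamma_k^2=\max_\mu\ \inf_{(q,p)}\frac{\int\|q(j\nu)h(j\nu)-p(j\nu)\|_M^2d\mu}{\int w(\nu)^2|q(j\nu)|^2d\mu},\label{dual}
\end{align}
where the infimum is over pairs for which the denominator is positive. The maximum is attained by a probability measure with finite support.
\end{theorem}
\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate.

Suppose (c) holds, and write $X=\sum_i\xi_i\xi_i^T$. Add to this family the coefficient vector of $(\eta(s+1)^k,0)$. Since $\Omega$ is compact, (\ref{lmi}) remains valid for small $\eta>0$. The corresponding pairs satisfy the hypotheses of Theorem \ref{thm:avg}, and
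\begin{align}
\sum_i\|\rho_i(j\nu)\|_M^2<\gamma^2w(\nu)^2\sum_i|q_i(j\nu)|^2\qquad(\nu\in\Omega).\nonumber
\end{align}
Now (\ref{avg}) gives (a).

By the minimax theorem,
\begin{align}
\max_{X\succeq0,\ \tr X=1}\ \min_{\nu\in\Omega}\tr\big(XH_\gamma(\nu)\big)=\min_\mu\lambda_{\max}\Big(\int H_\gamma\,d\mu\Big).\nonumber
\end{align}
The left-hand side is positive exactly when (c) holds, and the right-hand side is positive exactly when (d) holds.

Let $\Lambda(\mu)$ be the infimum in (\ref{dual}). We have shown that, for $\gamma>0$, the inequality $\gamma>\gamma_k$ holds if and only if $\Lambda(\mu)<\gamma^2$ for all $\mu$. Thus $0\le\Lambda(\mu)\le\gamma_k^2$ for every $\mu$. If $\gamma_k>0$, taking $\gamma=\gamma_k$ gives a measure that attains equality. Finally, $\Lambda(\mu)$ depends on only finitely many integrals of continuous functions. Carath\'eodory's theorem therefore gives a maximizer with finite support.
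\end{proof}

Every finite list of weighted frequencies thus gives a lower bound on the error of all ROMs of order $k$, and some such list gives the exact optimal error.

\subsection{Optimality Conditions}
\begin{theorem}\label{thm:kkt}
Assume (\ref{energy}). Let $(q,p)$ be a stable model, and let $\Omega_*$ be the set of frequencies at which the maximum in $E_\infty$ is attained. The following are equivalent:
\begin{enumerate}
\item[(a)] The model minimizes $E_\infty$ among all models.
\item[(b)] The model is a local minimizer of $E_\infty$ with respect to its coefficients.
\item[(c)] There is a symmetric probability measure $\mu$, with finite support in $\Omega_*$, such that for $i=0,\dots,k-1$,
\begin{align}
\int e(j\nu)\,\overline{\Big(\frac{(j\nu)^i}{q(j\nu)}\Big)}\,d\mu&=0,\label{op1}\\
\int h_k(j\nu)^*Me(j\nu)\,\overline{\Big(\frac{(j\nu)^i}{q(j\nu)}\Big)}\,d\mu&=0.\label{op2}
\end{align}
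\end{enumerate}
\end{theorem}
\begin{proof}
Perturbations $\Delta_p$ and $\Delta_q$ of degree at most $k-1$ change $e$, to first order, by $(h_k\Delta_q-\Delta_p)/q$. For symmetric $\mu$, the integrals in (\ref{op1})--(\ref{op2}) are real. These equations therefore say that $\int\|e\|_M^2d\mu$ has zero gradient.

Clearly (a) implies (b). Under (b), the convex hull of the gradients of $\|e(j\nu)\|_M^2$, $\nu\in\Omega_*$, contains zero. Otherwise, a separating direction would decrease all these functions and, by compactness, would decrease $E_\infty$. Take a finite convex combination that equals zero and symmetrize it. This gives (c).

Assume (c), and suppose that (a) fails. By Corollary \ref{cor:stable}(ii), there is a stable model $(q_1,p_1)$ with smaller $E_\infty$. Denote its error by $e_1$. For $0\le t\le1$, apply Theorem \ref{thm:avg} to $\sqrt{1-t}\,(q,p)$ and $\sqrt t\,(q_1,p_1)$. The resulting denominator $d_t$ is monic, and
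\begin{align}
d_t(s)d_t(-s)=(1-t)q(s)q(-s)+tq_1(s)q_1(-s).\nonumber
\end{align}
The map $d\mapsto d(s)d(-s)$ on monic polynomials has an invertible derivative at every Hurwitz $d$. Indeed, if $\Delta(s)d(-s)+d(s)\Delta(-s)=0$ and $\deg\Delta<k$, then $d$ divides $\Delta$, so $\Delta=0$. Hence $d_t$ is smooth in $t$. The numerator (\ref{numerator}) is also smooth, because the square roots occur there only squared. At $t=0$ the construction returns $(q,p)$.

Write $e^{(t)}$ for the error along this path. By (\ref{avg}),
\begin{align}
\|e^{(t)}\|_M^2\le\|e\|_M^2-t\,\frac{|q_1|^2}{|d_t|^2}\big(\|e\|_M^2-\|e_1\|_M^2\big)\nonumber
\end{align}
on the imaginary axis. The last factor is positive on $j\Omega_*$. Therefore $\int\|e^{(t)}\|_M^2d\mu$ has a negative derivative at $t=0$, which contradicts (c).
\end{proof}

For a controllable realization, (\ref{op1}) reads $P_{12,\mu}=V_kP_{k,\mu}$, where the Gramians are integrated against $\mu$. This is the relation for $V_k$ found in \cite{source}, with the band replaced by weighted frequencies of largest error.

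\subsection{Existence and Uniqueness}\label{sec:unique}
\begin{theorem}\label{thm:unique}
Suppose that $A^TM+MA\preceq-2\alpha M$ with $\alpha>0$, that $\Omega$ is a band, and that $k$ is less than the dimension of the controllable subspace of $(A,B)$.
\begin{enumerate}
\item[(i)] Each of $E_\infty$ and $E_2$ attains its infimum over all models. Every minimizer has McMillan degree $k$, and all its poles lie in $\re s\le-\alpha$.
\item[(ii)] The minimizer of $E_\infty$ is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $M=I$. A pair with $q\ne0$ cannot have zero residual, since (\ref{division}) would then give $q(A)B=0$. Call such a pair \emph{defective} if $\deg q<k$ or if $q$ has a zero with real part greater than $-\alpha$. We first show that a defective pair can be improved at all frequencies simultaneously.

Suppose that $q'=\varphi q$ is a polynomial of degree at most $k$, where $\varphi$ is rational with no pole on the spectrum of $A$. By (\ref{division}),
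\begin{align}
p'=q'h-\varphi(A)\rho=T_{q'}+\varphi(A)(p-T_q)\nonumber
\end{align}
is a polynomial of degree at most $k-1$. The error $e=\rho/q$ becomes $e'=\varphi(A)e/\varphi(s)$.

If $q(a)=0$ and $\re a>-\alpha$, choose
\begin{align}
\varphi(s)=\frac{s-a+\delta}{s-a},\qquad\max(0,2\re a)<\delta<2(\alpha+\re a).\nonumber
\end{align}
The new zero $a-\delta$ has negative real part, and $|\varphi(j\nu)|\ge1$. For $v\ne0$,
\begin{align}
\|(A-aI+\delta I)v\|^2-\|(A-aI)v\|^2\le\delta\big(\delta-2(\alpha+\re a)\big)\|v\|^2<0,\nonumber
\end{align}
so $\|\varphi(A)\|<1$. Conjugate zeros are moved with the same $\delta$, which keeps the pair real. If $\deg q<k$, choose $\varphi(s)=1+\delta s$. Again $|\varphi(j\nu)|\ge1$, and $\|I+\delta A\|<1$ for small $\delta>0$. Finitely many such steps turn a defective pair into a stable model with
\begin{align}
\|e'(j\nu)\|\le\kappa\|e(j\nu)\|\quad\text{whenever }q(j\nu)\ne0,\label{improve}
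\end{align}
for a constant $\kappa<1$.

Now take a minimizing sequence of models, and rescale the denominators to have coefficient vectors of norm one. The numerators $q(h-e)$ are bounded in $L^2(\Omega)$. A subsequence therefore converges to a pair with $q\ne0$. The errors converge outside a finite set. Hence the error measure of the limit, computed outside that set, is at most the infimum; for $E_2$ this follows from Fatou's lemma. This error measure is also positive. By (\ref{improve}), the limit is not defective, so after normalization it is a minimizing model.

For the same reason, no minimizer is defective. A common factor of $q$ and $p$ could be replaced by an unstable one without changing the error, so there is no such factor. This proves (i).

For (ii), consider two minimizers. Both are stable by (i), and $\gamma_k>0$. If their monic denominators differ, the strict form of Theorem \ref{thm:avg} gives a model with $E_\infty<\gamma_k$, which is impossible. They are therefore of the form $(q,p_1)$ and $(q,p_2)$.

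The model with numerator $p=(p_1+p_2)/2$ is also optimal. By strict convexity of the norm, $p_1(j\nu)=p_2(j\nu)$ on its set $\Omega_*$. If this symmetric set had at most $k$ points, there would be a real vector polynomial $\Delta_p$ of degree at most $k-1$ with $\Delta_p/q=e$ on $j\Omega_*$. Then $p+t\Delta_p$ would give a smaller $E_\infty$ for small $t>0$. Thus $p_1-p_2$ has more than $k$ zeros, and $p_1=p_2$.
\end{proof}

\subsection{Algorithm}\label{sec:alg}
For finite $\Omega$, (\ref{lmi}) is a semidefinite feasibility problem. The same is true for $\Omega=[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2]$ and $w=1$. In that case,
\begin{align}
f_X(\tau)=|\det(j\nu I-A)|^2\tr\big(XH_\gamma(\nu)\big),\qquad\tau=\nu^2,\nonumber
\end{align}
is a polynomial of degree at most $n+k$ whose coefficients are linear in $X$. By homogeneity, we may replace $f_X>0$ by $f_X\ge1$. The Markov--Luk\'acs theorem \cite{szego} expresses this inequality on $[\omega_1^2,\omega_2^2]$ as
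\begin{align}
f_X(\tau)-1=\sigma_0(\tau)+(\tau-\omega_1^2)(\omega_2^2-\tau)\sigma_1(\tau),\nonumber
\end{align}
where $\sigma_0$ and $\sigma_1$ are sums of squares of degree at most $n+k+1$. This is a semidefinite constraint.

By the proof of Theorem \ref{thm:global}, Algorithm \ref{alg} returns a stable ROM with $E_\infty<\gamma_k+\varepsilon$. It needs no initial ROM.

\begin{algorithm}
\caption{Minimax Reduction for Energy Outputs}\label{alg}
\textbf{Input:} $(A,B,M)$ satisfying (\ref{energy}); $\Omega$; $w$; order $k$; tolerance $\varepsilon$.\\
\textbf{Output:} Stable ROM $(A_k,B_k,M_k)$ and $V_k$.
\begin{algorithmic}[1]
\STATE Bisect on $\gamma$, testing feasibility of (\ref{lmi}), until the bracket for $\gamma_k$ is shorter than $\varepsilon$. Keep a solution $X$ at the upper endpoint.
\STATE Factor $X=\sum_i\xi_i\xi_i^T$ to obtain pairs $(q_i,p_i)$.
\STATE Add the pair $(\eta(s+1)^k,0)$, with $\eta>0$ small enough to preserve (\ref{lmi}).
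\STATE Compute $d$ from (\ref{factor}) and $p$ from (\ref{numerator}).
\STATE Realize $p/d$ as $V_k(sI-A_k)^{-1}B_k$, and set $M_k=V_k^TMV_k$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
If $\Omega=\{\pm\nu_1,\dots,\pm\nu_N\}$, the coefficients of $p$ may be projected $M$-orthogonally onto the span of the real and imaginary parts of the vectors $h(j\nu_l)$. This does not increase any residual on $\Omega$. The matrix $X$ then has size at most $k+1+2Nk$, whatever the value of $n$. The required inner products are determined by samples of $G_2$ on $j\Omega\times j\Omega$.
\end{remark}

\begin{remark}
For $m>1$ inputs, the results apply to $(I_m\otimes A,\operatorname{vec}B,I_m\otimes M)$. They give the global optimum, in the Frobenius norm, among matrix functions with a common denominator of degree $k$. Such a function has a realization of order $mk$. We do not claim optimality among all multi-input ROMs of that order.
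\end{remark}

\subsection{Computational Complexity Comparison with General Outputs}
The next theorem compares the problem with and without the energy condition. All data are rational and written in binary, and $w=1$.

\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item[(i)] Assume (\ref{energy}), and let $\Omega=[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2]$ with $0\le\omega_1<\omega_2$. Then $\gamma_k$ can be computed to absolute accuracy $\varepsilon\in(0,1)$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\item[(ii)] Fix $c\ge1$, and drop (\ref{energy}) while keeping $A$ Hurwitz and $M\succ0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes a number between $\gamma_k$ and $2^{n^c}\gamma_k$. This holds already for $k=n-1$ and $\Omega=[-\omega,\omega]$, with $\omega$ part of the input.
\item[(iii)] The conclusion of (ii) also holds for the infimum of $\|G-G_k\|_{\Hw}$ over stable ROMs in the setting of \cite{source}. It holds already for systems with one input and several linear outputs.
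\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The hardness theorem of \cite{ghane} concerns the exact $\mathcal{H}_\infty$ optimum over all frequencies, and it leaves approximation within a fixed factor open. Parts (ii) and (iii) rule out even exponential factors for frequency-limited problems. Their proof uses the stability constraint and exponentially narrow bands.

\section{Illustrative Example}
The case $k=1$, $w=1$, $\Omega=\{\pm\omega\}$ with $\omega>0$ can be solved by hand for any $M\succ0$. Write $h(j\omega)=f+jg$ with real vectors $f$ and $g$. The imaginary part of $(j\omega I-A)h(j\omega)=B$ gives $\omega f=Ag$. For the denominator $s+a$, minimizing over the numerator yields
\begin{align}
E_\infty^2=\|f\|_M^2+\|g\|_M^2-\frac{a^2\|f\|_M^2+\omega^2\|g\|_M^2-2a\,g^TMAg}{a^2+\omega^2}.\label{tone}
\end{align}
The sign of $a$ enters only through the term $g^TMAg$, which is half the rate of change of the output along the free motion through $g$. This gives a converse to Corollary \ref{cor:stable}.

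\begin{proposition}\label{prop:converse}
Let $A$ be Hurwitz and $M\succ0$, and suppose that (\ref{energy}) fails. Then there are a vector $B$ and a band on which some unstable first-order model has $E_\infty<\gamma_1$, with $w=1$.
\end{proposition}
\begin{proof}
Choose $g$ with $g^TMAg>0$, fix $\omega>0$, and put $B=-(A^2+\omega^2I)g/\omega$. Then $h(j\omega)=f+jg$ with $f=Ag/\omega$. For $a>0$, (\ref{tone}) is at least $\min(\|f\|_M^2,\|g\|_M^2)$.

The minimum of (\ref{tone}) over all real $a$ is the smaller eigenvalue of the Gram matrix of $f$ and $g$. Since $f^TMg>0$, this eigenvalue is strictly below both diagonal entries, and the minimum is attained at some $a<0$. Now enlarge $\{\pm\omega\}$ to a short band. The errors of stable models cannot decrease, while the error of this unstable model changes arbitrarily little.
\end{proof}

For a concrete instance, take the mass-spring-damper system
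\begin{align}
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\omega=2.\nonumber
\end{align}
Here $f=(-3,4)^T/13$ and $g=(-2,-6)^T/13$. For the energy $M=I$, the best model is $h_k(s)=(0,\tfrac43)^T/(s+\tfrac43)$. It is stable and has $E_\infty^2=1/13$. The matrix $M=\operatorname{diag}(9,1)$ does not define an energy. For this output, the best model has its pole at $s=3$ and achieves $E_\infty^2=52/169$. The infimum over stable models is $72/169$, and it is not attained.

\section{Conclusion}
For a single-input system with an energy output, reduced models can be averaged without increasing their order. This makes frequency-limited minimax reduction convex at each error level and removes the cost of stability. It also turns the first-order conditions at a stable model into a certificate of global optimality. Under strict dissipation, the optimum on a band exists and is unique. For general outputs, even a very rough estimate of the optimal stable error is NP-hard to obtain. Multi-input ROMs of prescribed McMillan degree, and global optimization of the $\Hw$ error for energy outputs, are not covered by these results.

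\section*{Appendix}
We prove Theorem \ref{thm:complexity}.

\subsection*{Proof of (i)}
Let $L$ be the input length plus $\log(1/\varepsilon)$. The letter $K$ denotes bounds of the form $2^{\pi(L)}$, where the fixed polynomial $\pi$ may increase from line to line. If the controllable subspace has dimension at most $k$, then $\gamma_k=0$. This can be checked by a rank computation, so assume otherwise.

Solve $A^TM_0+M_0A=-I$. The solution is positive definite and has polynomial bit length. On the imaginary axis, $\|h\|^2=2\re(h^*M_0B)$, so $\|h\|\le K$ and $\gamma_k\le K$. Replace $M$ by $M+\delta M_0$. This increases $\gamma_k$ by a factor of at most $(1+\delta\|M^{-1}\|\|M_0\|)^{1/2}$. Some $\delta\ge1/K$ therefore changes $\gamma_k$ by less than $\varepsilon/2$. The new matrix satisfies the hypothesis of Theorem \ref{thm:unique} with $\alpha\ge1/K$. From now on we work with this matrix.

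Scale the optimal model so that $q(s)=\prod_i(s-a_i)/(1+|a_i|)$. The coefficients of $q$ then have modulus at most one. For $\nu\in\Omega$ we have $|j\nu-a_i|\ge\alpha$ and $|a_i|\le\omega_2+|j\nu-a_i|$. Consequently,
\begin{align}
|q(j\nu)|\ge\Big(\frac{\alpha}{1+\omega_2+\alpha}\Big)^k\ge\frac1K.\nonumber
\end{align}
The polynomial $p=q(h-e)$ is bounded by $K$ on an interval of length at least $1/K$. By Lagrange interpolation, its coefficients are bounded by $K$.

Define
\begin{align}
F(\gamma)=\max_{X\succeq0,\ \tr X\le1}\ \min_{\nu\in\Omega}\tr\big(XH_\gamma(\nu)\big).\nonumber
\end{align}
Theorem \ref{thm:global} gives $F(\gamma)=0$ for $0<\gamma\le\gamma_k$. For $\gamma>\gamma_k$, take $X=\xi\xi^T/\|\xi\|^2$, where $\xi$ represents the optimal pair. The bounds above give $F(\gamma)\ge(\gamma^2-\gamma_k^2)/K$.

The inner minimum is a concave function of $X$. It is the minimum of a univariate rational function on an interval, so bisection and Sturm sequences evaluate it to any prescribed number of bits in polynomial time. The ellipsoid method \cite{gls} maximizes such a function over the convex body $\{X\succeq0,\ \tr X\le1\}$ in time polynomial in the input length and the number of bits requested.

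Put $\zeta=\varepsilon^2/(32K)$, and compute $F(\gamma)$ with error less than $\zeta$. If the computed value exceeds $\zeta$, then $\gamma>\gamma_k$. Otherwise $F(\gamma)<2\zeta$, and hence $\gamma<\gamma_k+\varepsilon/4$. Bisection with this test finds $\gamma_k$ to accuracy $\varepsilon/2$ in polynomially many steps.

\subsection*{Proof of (ii) and (iii)}
We use two published facts about a polynomial $q(s)=\sum_{l=0}^kq_ls^l$ with positive coefficients.
\begin{enumerate}
\item[(H1)] If $q$ is Hurwitz, then $q_lq_{l+3}\le q_{l+1}q_{l+2}$ for $0\le l\le k-3$. The differences are minors of the Hurwitz matrix, which is totally nonnegative \cite{asner,kemperman}.
\item[(H2)] If $q_lq_{l+3}\le\frac18q_{l+1}q_{l+2}$ for $0\le l\le k-3$, then $q$ is Hurwitz. In fact, any constant below $0.465$ suffices \cite{lipatov,katkova}.
\end{enumerate}

The reduction is from the NP-complete problem \textsc{Partition} \cite{garey}. Given positive integers $b_0,\dots,b_{r-1}$ with $r\ge2$, it asks whether $\sum_i\sigma_ib_i=0$ for some signs $\sigma_i=\pm1$. Put $n=4r$, $k=n-1$, and $\theta=1/(8\sum_ib_i)$. Now $K$ denotes bounds of the form $2^{\pi(L)}$, where $L$ is the length of this instance. These bounds do not depend on $\omega$.

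\emph{Step 1: linear constraints on a Hurwitz polynomial.}
Set $t_0=t_1=t_2=1$, and define $t_3,\dots,t_k$ by
\begin{align}
\frac{t_lt_{l+3}}{t_{l+1}t_{l+2}}=\begin{cases}\theta^{-2},&l\equiv0\pmod4,\\ \theta^7,&\text{otherwise}.\end{cases}\nonumber
\end{align}
Writing $t_l=\theta^{m_l}$, we have $|m_{l+2}-m_l|\le7l$, and hence $|m_l|\le7k^2$. Thus the $t_l$ have polynomial bit length.

For a coefficient vector $\mathbf{q}=(q_0,\dots,q_k)^T$, put $z_l=q_l/t_l$. Let $C$ be the matrix for which $C\mathbf{q}$ lists the numbers
\begin{align}
&z_{4i+1}-z_1,\qquad z_{4i+2}-z_1,\qquad z_{4i}+z_{4i+3}-z_1\qquad(0\le i<r),\nonumber\\
&\text{and}\qquad\sum_ib_i(z_{4i}-z_{4i+3}).\nonumber
\end{align}

Suppose that a partition exists. Take $(z_{4i},\dots,z_{4i+3})=(1-\theta^3,1,1,\theta^3)$ if $\sigma_i=1$, and the reversed block if $\sigma_i=-1$. Then $C\mathbf{q}=0$. The ratio $q_lq_{l+3}/(q_{l+1}q_{l+2})$ is at most $\theta^{-2}\theta^3$ when $4$ divides $l$, and at most $\theta^7\theta^{-6}$ otherwise. Since $\theta\le1/8$, (H2) shows that $q$ is Hurwitz. Its coefficients lie between $1/K$ and $K$.

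Suppose instead that no partition exists. We claim that
\begin{align}
\|C\mathbf{q}\|\ge\|\mathbf{q}\|/K\qquad\text{for every real Hurwitz }q\text{ of degree }k.\label{gap}
\end{align}
Scale $q$ so that all $z_l$ are positive and $\max_lz_l=1$. It suffices to show that some entry of $C\mathbf{q}$ exceeds $\theta$ in modulus. Assume the contrary. Then $z_l\le z_1+\theta$ for every $l$. Hence $z_1\ge1-\theta$ and $z_{4i}+z_{4i+3}\ge1-2\theta$. By (H1), $z_{4i}z_{4i+3}\le\theta^2$, so one of these two numbers is at most $\theta$. It follows that
\begin{align}
1-4\theta\le|z_{4i}-z_{4i+3}|\le1.\nonumber
\end{align}
Let $\sigma_i$ be the sign of $z_{4i}-z_{4i+3}$. Then $|\sum_i\sigma_ib_i|\le\theta+4\theta\sum_ib_i<1$. This integer must be zero, which is a contradiction. Thus (\ref{gap}) holds.

\emph{Step 2: the system.}
Let $\mathbf{u}_0,\dots,\mathbf{u}_k$ be the standard basis of $\R^n$. Define $J$ by
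\begin{align}
J\mathbf{u}_l=\mathbf{u}_{l-1}\quad(l\ge1),\qquad J\mathbf{u}_0=-\sum_{l=0}^k\binom nl\mathbf{u}_{k-l}.\nonumber
\end{align}
Its characteristic polynomial is $(s+1)^n$. Put $A=J^{-1}$ and $B=-A\mathbf{u}_k$. Then $A$ is Hurwitz and $h(s)=(I-sJ)^{-1}\mathbf{u}_k$. Since $J^{k-l}\mathbf{u}_k=\mathbf{u}_l$, expansion at $s=0$ gives
\begin{align}
q(s)h(s)=U_q(s)+s^k(I-sJ)^{-1}\mathbf{q},\label{taylor}
\end{align}
where $U_q$ is a polynomial of degree at most $k-1$.

For (ii), take $M=C^TC+\omega^2I$. For (iii), take the output $y=Cx$. In the second case, quadratic terms in the ROM can only increase the $\Hw$ error, so they may be omitted. All estimates below hold for $0<\omega\le1/K$ and $|\nu|\le\omega$. In particular, $\|(I-j\nu J)^{-1}\|\le2$.

\emph{Step 3: the error when a partition exists.}
Use the Hurwitz polynomial $q$ constructed in Step 1, with numerator $U_q$. Since $C\mathbf{q}=0$, (\ref{taylor}) gives
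\begin{align}
e(s)=\frac{s^k(I-sJ)^{-1}\mathbf{q}}{q(s)},\qquad Ce(s)=\frac{s^{k+1}CJ(I-sJ)^{-1}\mathbf{q}}{q(s)}.\nonumber
\end{align}
Also $|q(j\nu)|\ge q_0/2$. Therefore
\begin{align}
\|Ce(j\nu)\|\le\|e(j\nu)\|_M\le K\omega^{k+1}.\label{yes}
\end{align}

\emph{Step 4: the error when no partition exists.}
Write $\|\cdot\|_\omega$ for the $L^2$ norm with respect to $d\nu/(2\omega)$ on $[-\omega,\omega]$. By the extremal property of Legendre polynomials, a vector polynomial of degree $k$ with leading coefficient $v$ has norm at least
\begin{align}
\frac{2^k\omega^k\|v\|}{\binom{2k}{k}\sqrt{2k+1}}\ge\frac{(\omega/2)^k\|v\|}{\sqrt{2k+1}}.\nonumber
\end{align}
Let $q$ be any real Hurwitz polynomial of degree $k$ with $\|\mathbf{q}\|=1$, and let $\tilde p$ be any vector polynomial of degree at most $k-1$. Then $|q(j\nu)|\le2$. By (\ref{taylor}),
\begin{align}
qCh-\tilde p=(CU_q-\tilde p+s^kC\mathbf{q})+s^{k+1}CJ(I-sJ)^{-1}\mathbf{q}.\nonumber
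\end{align}
Together with (\ref{gap}), this gives
\begin{align}
\Big\|Ch-\frac{\tilde p}{q}\Big\|_\omega\ge\frac{(\omega/2)^k\|C\mathbf{q}\|}{2\sqrt{2k+1}}-\|C\|\|J\|\omega^{k+1}\ge\frac{\omega^k}{K}.\label{no}
\end{align}
For (ii), apply (\ref{no}) with $\tilde p=Cp$ and use $E_\infty\ge\|Ce\|_\omega$. For (iii), the $\Hw$ error equals $\sqrt{\omega/\pi}$ times the left-hand side of (\ref{no}).

Finally, fix one $K$ for which all these estimates hold, and choose $\omega=2^{-\lceil n\rceil^{\lceil c\rceil}-2}K^{-2}$. The resulting data have polynomial length. The lower bound (\ref{no}) exceeds the upper bound (\ref{yes}) by a factor of at least $4\cdot2^{n^c}$. An approximation within a factor $2^{n^c}$ would therefore decide \textsc{Partition}. \qed

\end{document}
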